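# Worst-Case Complexity of the Normalized Dinkelbach and Differential Correction Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized Dinkelbach algorithm minimizes the largest of $m$ ratios; in rational approximation, it is called the differential correction algorithm. We prove that, despite its fast local convergence, it is not polynomial. For $m\ge2$ suitably scaled ratios with nonnegative convex numerators and concave denominators, we determine the worst-case number of iterations needed to come within $\epsilon$ of the value at a point whose denominators are at least $1/\kappa$. If $\kappa\ge40m$, $\epsilon\le1/2$, and the starting denominators are at least $\epsilon/\kappa$, this number is $(\kappa/\epsilon)^{m-1}$, up to factors polynomial in $m$ and $\log(\kappa/\epsilon)$. Next, we consider ordinary rational approximation on a finite set, with the usual bound on the coefficients of the denominator. From the start $0/1$, four points suffice to make the iteration count exponential in the input length. From a suitable start, type $(n-1,n)$ can require $n^{\Omega(n)}$ iterations with points and values of $O(\log n)$ bits. Finally, a variant which remembers earlier denominators reduces the bound for $m$ ratios to $O(m^2\log^2(\kappa/\epsilon))$.

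**Key Words.** Level functions, generalized fractional programming, Dinkelbach algorithm, differential correction algorithm, worst-case complexity.

## 1. Introduction

Minimizing the largest of several ratios is a basic problem of quasiconvex programming. Xu (Ref. 1) observed that the Dinkelbach algorithm (Ref. 2) and its extension to several ratios (Ref. 3) are level function methods: they minimize a convex function which vanishes at the current point and is negative at every better point. He also pointed out that his exact level function method comes with no bound on the number of iterations. We take up this question for the level function most commonly preferred in fractional programming, in which each term is divided by the current value of its denominator.

The resulting algorithm was introduced for rational approximation by Cheney and Loeb (Ref. 4), and it is known there as the differential correction algorithm. Barrodale, Powell, and Roberts (Ref. 5) proved that, on a finite set, the errors tend to their infimum from every admissible start, quadratically in the nondegenerate case. Cheney and Powell (Ref. 6) gave an example with generalized rational functions in which no best approximation exists and the convergence is only linear. The algorithm remains a standard robust method (Ref. 7). In generalized fractional programming, the same normalization was studied by Flachs (Ref. 8) and by Crouzeix, Ferland, and Schaible (Ref. 9), and its local order was analyzed by Borde and Crouzeix (Ref. 10).

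These results do not say how soon the fast convergence begins. For one ratio, the iteration count is polynomial; see Radzik (Ref. 11), and Ref. 12 for recent accelerations. For several ratios, the classical inequalities give a linear rate whose constant deteriorates with the smallest denominator on the feasible set. We know of no earlier polynomial upper bound or superpolynomial lower bound for the normalized algorithm. We prove the following results.

(a) For $m\ge2$ convex-over-concave ratios, under the scaling of Section 2 and for $\kappa\ge40m$, $\epsilon\le1/2$, the worst-case iteration count is $(\kappa/\epsilon)^{m-1}$ up to factors polynomial in $m$ and $\log(\kappa/\epsilon)$ (Theorems 3.1 and 3.2). The unnormalized algorithm needs only about $\kappa\log(1/\epsilon)$ iterations. Thus, normalization can be exponentially harmful.

(b) The differential correction algorithm, with the coefficient normalization of Ref. 5, is not polynomial for ordinary rational functions on a finite set. From the start $0/1$, it can be exponential in the input length (Theorem 4.1). From a suitable start, it can need $n^{\Omega(n)}$ iterations in degree $n$ on a grid of polynomial size (Theorem 4.2). In both cases, the data can be fitted exactly and the convergence is ultimately quadratic.

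(c) A change in the weights alone gives an iteration bound polynomial in $m$ and $\log(\kappa/\epsilon)$. The new algorithm eventually takes the normalized steps whenever the denominators converge to positive limits (Theorem 5.1).

In the lower bounds, each subproblem of the slow phase has a unique solution, so no tie-breaking rule helps. The bounds concern the algorithm and not the problem: linear instances can be solved to a given accuracy in polynomial time by bisection or by interior-point methods (Ref. 13). In this respect, they play the role that the examples of Klee and Minty (Ref. 14) play for the simplex method.

All the examples use one mechanism. A ratio with a tiny denominator is hardly required to improve. If the next subproblem profits from enlarging that denominator and making the constraint active, then the objective barely moves. We arrange for this to happen at every iteration of a long cycle.

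Arithmetic is exact throughout, and complexity means the number of subproblems. Logarithms are natural unless a base is shown. Section 2 collects the properties of weighted level functions. Section 3 treats the normalized algorithm, Section 4 treats rational approximation, and Section 5 presents the variant with memory.

## 2. Weighted Level Functions

Let $X$ be a convex set. For $i=1,\dots,m$, let $p_i:X\to[0,\infty)$ be convex and let $q_i:X\to(-\infty,1]$ be concave. The bound $q_i\le1$ is only a matter of scaling when $q_i$ is bounded above. We consider the problem

$$\text{(P)}\qquad \min\ f(x)=\max_i \frac{p_i(x)}{q_i(x)},\qquad x\in X_+=\{x\in X:\ q_i(x)>0\text{ for all }i\}.$$

For $x\in X_+$ and positive weights $w_i$, the function

$$y\mapsto\max_i\,[p_i(y)-f(x)q_i(y)]/w_i$$

is convex, vanishes at $x$, and is negative wherever $f<f(x)$. Hence, it is a level function in the sense of Ref. 1, relative to $X$. We assume that these functions attain their minima on $X$.

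**Algorithm 2.1.** Weighted Level Function Method.

Step 1. Choose $x^0\in X_+$ and put $k=0$.

Step 2. Put $\theta_k=f(x^k)$ and choose weights $w_i^k>0$. Let $(x^{k+1},\delta_k)$ solve

$$\max\ \delta,\quad\text{s.t.}\quad \theta_kq_i(x)-p_i(x)\ge\delta w_i^k\ \ (i=1,\dots,m),\quad x\in X. \tag{1}$$

Step 3. If $\delta_k=0$, return $x^k$. Otherwise, increase $k$ by one and repeat Step 2.

The *normalized algorithm* is the choice $w_i^k=q_i(x^k)$. We write $d_k=\theta_k-\theta_{k+1}$.

**Proposition 2.1.** If $\delta_k=0$, then $x^k$ solves (P). Otherwise, $x^{k+1}\in X_+$, $d_k>0$, and:

(a) $\delta_k\ge(\theta_k-f(y))\min_i q_i(y)/w_i^k$ for every $y\in X_+$ with $f(y)\le\theta_k$;

(b) $\theta_kq_i(x^{k+1})\ge\delta_kw_i^k$ for every $i$;

(c) $d_kq_i(x^{k+1})\ge\delta_kw_i^k$ for some $i$;

(d) $d_kq_i(x^{k+1})\le\delta_kw_i^k$ for every $i$ whose constraint in (1) is active.

**Proof.** Substituting $y$ in (1) gives (a) and the first assertion. Part (b) follows from $p_i\ge0$, and it shows that $x^{k+1}\in X_+$. Finally,

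$$d_kq_i(x^{k+1})\le\theta_kq_i(x^{k+1})-p_i(x^{k+1}),$$

with equality for an index attaining the maximum in $f(x^{k+1})$. This gives (c), (d), and $d_k>0$. $\square$

Our bounds are stated in terms of a comparison point, which may be a minimizer but need not be one. Let $\kappa\ge1$ and $0<\epsilon\le1$, and put

$$K=\kappa/\epsilon,\qquad \Lambda=1+\log K .$$

**Property (S).** The points $x^0,\bar x\in X_+$ satisfy $f(x^0)\le1$ and, for all $i$,

$$q_i(\bar x)\ge1/\kappa,\qquad q_i(x^0)\ge1/K .$$

We put $\bar\theta=f(\bar x)$.

**Example 2.1.** The unnormalized algorithm of Ref. 3 uses $w_i^k=1$. While $\theta_k>\bar\theta$, Proposition 2.1(a) and (c) give $d_k\ge\delta_k\ge(\theta_k-\bar\theta)/\kappa$. This is the classical estimate $\theta_k-\bar\theta\le(1-1/\kappa)^k$.

For $\theta\ge\bar\theta$, let

$$U_i(\theta)=\sup\{q_i(x):\ x\in X_+,\ f(x)\le\theta\}.$$

This function is nondecreasing, with values in $[1/\kappa,1]$. Call iteration $k$ *regular* if $w_i^k\le2U_i(\theta_{k+1})$ for all $i$.

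**Lemma 2.1.** Assume Property (S), and let $\theta_N>\bar\theta+\epsilon$. Then, the sum of $d_k/\delta_k$ over the regular iterations $k<N$ is at most $2m\Lambda\log K$.

**Proof.** Let $I_i(\theta)=\int_{\bar\theta}^{\theta}U_i(t)\,dt$. Fix $k<N$ and put

$$M_i=\sup\{(\theta_k-f(y))q_i(y):\ y\in X_+,\ f(y)\le\theta_k\}.$$

Then, $M_i\ge(\theta_k-\bar\theta)/\kappa$, and $U_i(t)\le\min\{1,M_i/(\theta_k-t)\}$ for $t<\theta_k$. Integration gives

$$I_i(\theta_k)\le(1+\log\kappa)M_i\le\Lambda M_i .$$

Choose points $y_i$ which nearly attain the suprema $M_i$, and form their convex combination with coefficients proportional to $w_i^k/M_i$. Each function $\theta_kq_i-p_i$ is concave and is nonnegative at all of these points. Substituting the combination in (1) and passing to the limit, we obtain

$$1/\delta_k\le\sum_i w_i^k/M_i\le\Lambda\sum_i w_i^k/I_i(\theta_k).$$

If the iteration is regular, then $d_kw_i^k\le2[I_i(\theta_k)-I_i(\theta_{k+1})]$. Thus,

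$$d_k/\delta_k\le2\Lambda\sum_i\log\,[I_i(\theta_k)/I_i(\theta_{k+1})].$$

The right-hand side is nonnegative for every $k$, and its sum telescopes. The conclusion follows from $I_i(\theta_0)\le1$ and $I_i(\theta_N)\ge1/K$. $\square$

## 3. Normalized Dinkelbach Algorithm

### 3.1. Upper Bound

We combine Lemma 2.1 with the product of the denominators, a quantity which goes back to the convergence proof in Ref. 5.

**Theorem 3.1.** Let $m\ge2$ and assume Property (S). If the normalized algorithm has $\theta_N>\bar\theta+\epsilon$, then

$$N\le6m\Lambda^2K^{m-1}.$$

**Proof.** Since $w_i^k\le U_i(\theta_k)$, some $U_i$ is halved at every irregular iteration. Hence, there are at most $m\log_2\kappa$ of these. With $u_k=\min\{1,d_k/\delta_k\}$, Lemma 2.1 gives

$$\sum_{k<N}u_k\le2m\Lambda\log K+m\log_2\kappa\le B:=2m\Lambda^2. \tag{2}$$

By Proposition 2.1(a), $\delta_k\ge1/K$ for $k<N$. By parts (b) and (c),

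$$\prod_i \frac{q_i(x^{k+1})}{q_i(x^k)}\ge K^{-(m-1)}\frac{\delta_k}{d_k}.$$

Multiplying these inequalities and using Property (S), we obtain

$$\prod_{k<N}d_k/\delta_k\ge K^{-(m-1)N-m}.$$

Every factor on the left is at most $K$, and by (2) at most $B$ factors exceed one. Thus, the arithmetic-geometric mean inequality gives

$$B/N\ge\Big(\prod_{k<N}u_k\Big)^{1/N}\ge K^{-(m-1)-(m+B)/N}.$$

If $N\ge(m+B)\log K$, it follows that $N\le eBK^{m-1}$. Otherwise, $N\le2BK$. Both cases give the stated bound. $\square$

### 3.2. Lower Bound

We now show that the exponent $m-1$ is correct.

**Example 3.1.** Let $m\ge2$, $0<\eta\le1/20$, and $H\ge2/\eta$. Put

$$L=(1+12\eta)H,\qquad \alpha=\eta/(mL),\qquad X=[0,L]^m .$$

With indices taken modulo $m$, let

$$z_i(x)=1+\alpha\Big(x_{i+1}-\sum_{j\ne i,i+1}x_j\Big),$$

$$p_i(x)=\max\{0,x_i-z_i(x)\}/L,\qquad q_i(x)=x_i/L .$$

The starting point is $x^0=((1+8\eta)H,1,\dots,1)$. Note that $z_i$ does not depend on $x_i$ and that $|z_i-1|\le\eta$ on $X$. The function $f$ is the maximum of $2m$ linear ratios. Its minimum is $0$, attained at $(1/2,\dots,1/2)$.

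**Proposition 3.1.** In Example 3.1, for every $k\le\eta H^{m-1}$, the normalized algorithm has $\theta_k>1-1/H$, and its $k$th subproblem has a unique solution.

**Proof.** Let $\lambda_k=1-\theta_k$, which increases with $k$. From $\lambda_0=z_1(x^0)/x_1^0$ and $\eta\le1/20$, we obtain

$$(1+\eta)/L\le\lambda_0\le(1-5\eta)/H .$$

We prove by induction that, with $i\equiv k+1\pmod m$,

$$x_i^k\ge(1+\eta)H,\qquad x^k_{i-l}\le(1+\eta)H^{-\min\{k,l-1\}}\quad(1\le l<m), \tag{3}$$

$$\lambda_k\le\lambda_0+\sum_{s<k}H^{-2-\min\{s,m-2\}}. \tag{4}$$

These statements hold for $k=0$. For $k\le\eta H^{m-1}$, inequality (4) gives

$$\lambda_k\le\lambda_0+2H^{-2}+kH^{-m}\le(1-3\eta)/H,$$

which implies the asserted bound on $\theta_k$.

Drop the index $k$ and write $w=x^k$. The constraints in (1) become

$$(A_j)\quad\theta x_j\ge\delta w_j,\qquad\qquad (B_j)\quad z_j(x)-\lambda x_j\ge\delta w_j .$$

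Define the affine map $x(\delta)$ by equality in $(A_j)$ for $j\ne i+1$ and equality in $(B_{i+1})$. Let $\bar\delta=\theta(1+\eta)/w_i\le\theta/H$. For $0\le\delta\le\bar\delta$, we have $x_i(\delta)\le1+\eta$, $x_j(\delta)\le\eta$ for $j\ne i,i+1$, and

$$(1+\eta)H\le(1-2\eta)/\lambda\le x_{i+1}(\delta)\le(1+\eta)/\lambda\le L. \tag{5}$$

Thus, $x(\delta)\in X$, and $(A_{i+1})$ holds. For $j\ne i+1$, the slack of $(B_j)$ at $x(\delta)$ is $z_j-x_j$, which is positive if $j\ne i$. Let $S(\delta)$ be this slack for $j=i$. It is affine, with $S(0)>0\ge S(\bar\delta)$. Hence, it is decreasing and has a root $\delta^*\in(0,\bar\delta]$, and $(x(\delta^*),\delta^*)$ is feasible.

Now, let $(x,\delta)$ be any feasible pair. Put $e_j=x_j-x_j(\delta)\ge0$ for $j\ne i+1$, and let $e\ge0$ be the slack of $(B_{i+1})$. Then,

$$x_{i+1}-x_{i+1}(\delta)\le(\alpha e_{i+2}-e)/\lambda .$$

Consequently, $(B_i)$ gives

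$$0\le S(\delta)+\frac{\alpha^2}{\lambda}e_{i+2}-\frac{\alpha}{\lambda}e-\lambda e_i-\alpha\sum_{j\ne i,i+1}e_j .$$

Since $\alpha<\lambda$, the total coefficient of $e$ and of each $e_j$ is negative. Therefore, $\delta\le\delta^*$, with equality only for $x=x(\delta^*)$. This identifies the unique solution.

The new point satisfies (5), $x_i^{k+1}\le1+\eta$, and $x_j^{k+1}\le w_j/H$ for $j\ne i,i+1$. This proves (3) for $k+1$. Since $(B_{i+1})$ is active, Proposition 2.1(d) gives

$$d_k\le\delta^*w_{i+1}/x_{i+1}^{k+1}\le H^{-2-\min\{k,m-2\}},$$

which proves (4) for $k+1$. $\square$

**Theorem 3.2.** Let $m\ge2$, $\kappa\ge40m$, and $0<\epsilon\le1/2$. There is an instance with Property (S) for which the normalized algorithm has

$$\theta_k>\bar\theta+\epsilon\quad\text{for all }k\le K^{m-1}/(80m).$$

**Proof.** In Example 3.1, take $\eta=1/(20m)$ and choose $H$ so that $L=(1-3\eta)K$. Then, $H\ge(1-15\eta)K\ge2/\eta$. Property (S) holds with $\bar x=(L/\kappa)(1,\dots,1)$, and

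$$\bar\theta\le\max\{0,\ 1-(1-\eta)\kappa/L\}.$$

We have $1-1/H\ge\epsilon$ and

$$(1-\eta)\kappa/L-1/H\ge[(1-\eta)\kappa-2]/L\ge\epsilon .$$

Hence, $\bar\theta+\epsilon\le1-1/H$. By the Bernoulli inequality, $\eta H^{m-1}\ge K^{m-1}/(80m)$, so Proposition 3.1 applies. $\square$

The comparison point in this proof is not a minimizer. Proposition 3.1 also gives a lower bound relative to a minimizer, with small data.

**Corollary 3.1.** Take $\eta=1/20$ and $H=40$ in Example 3.1, so that $X=[0,64]^m$ and $\alpha=1/(1280m)$. The optimal value is $0$. The normalized algorithm has $\theta_k>39/40$ for all $k\le2\cdot40^{m-2}$, whereas the unnormalized algorithm has $\theta_k\le(127/128)^k$.

**Proof.** Apply Proposition 3.1, and Example 2.1 with $\bar x=(1/2,\dots,1/2)$. $\square$

Note that the vanishing of the denominators on the boundary of $X$ is immaterial. In the proof of Proposition 3.1, a coordinate starts from a value of at least $1/2$ and is multiplied at most $m-2$ times in succession by $\delta^*/\theta\ge1/(2L)$. Hence, the constraints $x_j\ge(2L)^{-m}$ may be added without changing these iterates.

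## 4. Differential Correction Algorithm

Let $T\subset\mathbb R$ be finite, and let $\varphi:T\to\mathbb R$. An approximant of type $(n',n)$ is a quotient $P/Q$ of polynomials with $\deg P\le n'$, $\deg Q\le n$, and $Q>0$ on $T$. Let $\|Q\|$ be the largest absolute value of the coefficients of $Q$ in the monomial basis. Given $P_k/Q_k$ with error $\theta_k=\max_T|\varphi-P_k/Q_k|$, the differential correction algorithm solves the linear program

$$\max\ \delta,\quad\text{s.t.}\quad|\varphi Q-P|\le\theta_kQ-\delta Q_k\ \text{ on }T,\quad\|Q\|\le1. \tag{6}$$

After scaling, this is the normalized algorithm with one ratio for each point of $T$. The couplings between the ratios can no longer be prescribed freely, so Example 3.1 does not apply.

Call the data *exact* if the pairs $(P,Q)$ of the given degrees with $P=\varphi Q$ on $T$ form a line, spanned by a pair with $Q^*>0$ on $T$ and $\|Q^*\|=1$. For completeness, we recall the argument for quadratic convergence (Ref. 5) in this case.

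**Proposition 4.1.** For exact data, the algorithm either reaches the error $0$, or satisfies $\theta_k\to0$ and $\theta_{k+1}=O(\theta_k^2)$.

**Proof.** Convergence follows from Theorem 3.1. By homogeneity, $\|Q_k\|=1$ for $k\ge1$. Since $\varphi Q_k-P_k=O(\theta_k)$ on $T$ and $Q_k>0$ there, we have $Q_k=Q^*+O(\theta_k)$. Proposition 2.1(a) and (c) give $d_k\ge\theta_k(1-O(\theta_k))$. $\square$

### 4.1. Four Points

**Theorem 4.1.** Let $R$ be a sufficiently large integer. Consider approximation of type $(1,2)$ to the values $-3,-1,1,3$ at the points

$$-\frac12,\qquad-\frac12+\frac1{R+1},\qquad\frac12-\frac2{R+2},\qquad\frac12 .$$

The data are exact. Starting from $P_0=0$, $Q_0=1$, for every $k\le R/600$ the program (6) has a unique solution and $\theta_k\ge0.98$.

**Proof.** Put $h=1/R$ and, for $i=1,2$, put $h_i=ih$ and $\zeta_i=h_i/(1+h_i)$. In this proof, $j=3-i$. Write

$$Q=y(\tfrac14-t^2)+x_1(\tfrac12-t)+x_2(\tfrac12+t),\qquad P=-\pi_1(\tfrac12-t)+\pi_2(\tfrac12+t).$$

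The coefficients of $Q$ are $-y$, $x_2-x_1$, and $Q(0)=y/4+(x_1+x_2)/2$. The equations $P=\varphi Q$ read

$$\pi_i=3x_i,\qquad 2x_i-4h_ix_j=\zeta_iy .$$

They have a unique solution for each $y$, with $x_1,x_2>0$ if $y>0$. Thus, the data are exact.

Let $(y_k,w_1,w_2)$ be the coordinates of $Q_k$, and put $\theta=\theta_k$ and $\lambda=\lambda_k=1-\theta_k$. Four of the eight inequalities on $T$, one at each point, have the following slacks, up to positive factors:

$$e_i=\pi_i-(3-\theta)x_i-\delta w_i,$$

$$u_i=(1+\theta)(x_i+h_ix_j+\zeta_iy)-\pi_i+h_i\pi_j-\delta(w_i+h_iw_j+\zeta_iy_k).$$

We eliminate $\pi$ by forming

$$S_i=\tfrac12(u_i+e_i-h_ie_j)=\tfrac12\zeta_i[(1+\theta)y-\delta y_k]+2h_ix_j-\lambda x_i-\delta w_i. \tag{7}$$

Call $\mu=(\mu_1,\mu_2)$ admissible if $\mu_1>h_2\mu_2>0$ and $\mu_2>h_1\mu_1>0$. In that case, $\mu\cdot S\ge0$ at every feasible point, with equality only if the four slacks vanish.

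Conversely, a solution of $S_1=S_2=0$, with $\pi$ defined by $e_1=e_2=0$, makes the four slacks vanish. It is feasible if $\|Q\|\le1$ and $\theta Q\ge\delta Q_k$ on $T$. When such a point is optimal, Proposition 2.1(c) and (d) give

$$\lambda_{k+1}=\lambda_k+\delta\min_T Q_k/Q_{k+1}. \tag{8}$$

*Iteration 0.* Here, $\theta=3$, $w=(1,1)$, and $y_0=0$. For $\mu=(1-h_2,1-h_1)$,

$$\mu\cdot S=(1-h_1h_2)(4Q(0)-y)+O(h)\,y-(\mu_1+\mu_2)\delta .$$

Hence, a feasible solution of $S_1=S_2=0$, $Q(0)=1$, $y=-1$ is optimal, and then every optimal point solves these equations. They have a unique solution, with

$$x_i=5/4+O(h),\qquad\delta=2x_i+h_i/2+O(h^2),$$

and it is feasible. The polynomial $Q_1$ is convex, and its maximum on $T$ is $x_1$. By (8), $\lambda_1/h\to2/5$ as $h\to0$.

*Iteration 1.* Write $\lambda=h\ell$ and $\delta=hd$. For bounded $\ell$, formula (7) gives, up to $o(1)$ in the coefficients,

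$$S_i/h=i(y+2x_j)-\ell x_i-dw_i. \tag{9}$$

Take $\mu=(\ell+4,\ell+2)$. The coefficients of $x_1$ and $x_2$ in $\mu\cdot S/h$ are then both exactly $8-\ell^2$, and in the limit

$$\mu\cdot S/h=15.68\,Q(0)+5.28\,y-8.5\,d .$$

As before, the unique optimum is given by $S_1=S_2=0$ and $Q(0)=y=1$. Indeed, the limiting system is nonsingular, and its solution has $(x_1,x_2)=(13/34,19/17)$ and $d>0$, so the point is feasible for small $h$. By (8) and (9), $\lambda_2/h\to60/19$.

*A certificate for the later iterations.* Suppose that $y_k=1$ and $\sqrt8\,h<\lambda<1$, and fix $i$. The vector with $\mu_i=\lambda$ and $\mu_j=2h_i$ is admissible. In $\mu\cdot S$, the coefficient of $x_j$ is zero, that of $x_i$ is $8h^2-\lambda^2<0$, that of $y$ is positive, and that of $\delta$ is negative. Every feasible point has $y\le1$ and $\theta x_i\ge\delta w_i$. Therefore, a feasible solution of

$$S_1=S_2=0,\qquad y=1,\qquad\theta x_i=\delta w_i \tag{10}$$

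is the unique optimum.

*Iteration 2.* Since $(60/19)^2>8$, we may use (10) with $i=2$. By (9), its solution satisfies

$$x_1\to3/43,\qquad x_2/h\to98/43,\qquad 0<\delta=O(h),$$

and it is feasible. By (8), $\lambda_3/h\to43/3$. Thus, for large $R$, we have $\lambda_3\le15h$, and the following conditions hold for $k=3$ and $i=1$:

$$y_k=1,\qquad10h\le\lambda\le1/50,\qquad\lambda w_i\ge h/2,\qquad0<w_j\le3h. \tag{11}$$

*The slow phase.* Assume (11). For $s\in[0,3h]$, put $y=1$, $x_i=s$, and $\delta=\theta s/w_i\le6\lambda$. Let $c=1-(\lambda+\delta)/2\in[0.93,1]$. The equation $S_j=0$ gives

$$\lambda x_j=c\zeta_j+2h_js-\delta w_j\in[h/2,\,5h/2],$$

so that $25h\le x_j\le1/4$. The function $S_i=c\zeta_i+2h_ix_j-s$ is positive at $s=0$ and negative at $s=3h$. Its root gives a solution of (10). This solution is feasible, because $\|Q\|=1$, $\theta x_j\ge\delta w_j$, and $\theta\ge\delta$. By (8),

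$$\lambda_k\le\lambda_{k+1}\le\lambda_k+\delta w_j/x_j\le\lambda_k+36\lambda_k^2 .$$

Hence, (11) holds at $k+1$ with $i$ and $j$ interchanged, as long as $\lambda_{k+1}\le1/50$. Moreover, $1/\lambda_{k+1}\ge1/\lambda_k-36$. For $3\le k\le R/600$, it follows by induction that

$$1/\lambda_k\ge R/15-36R/600=R/150\ge50 .\qquad\square$$

### 4.2. Growing Degree

In Theorem 4.1, the iteration count is of the order of the reciprocal of the spacing of the points. The next result shows that it need not be bounded by any polynomial in this reciprocal and the degree. As in (6), denominators are required to be positive only on $T$; in this construction, they change sign between points of $T$.

**Theorem 4.2.** There is an absolute constant $c_0$ with the following property. For all integers $n\ge64$ and $R\ge c_0n^2$, there are:

(a) a set $T\subset[0,1]$ of $2n$ multiples of $R^{-8}$;

(b) exact data for type $(n-1,n)$, whose values are multiples of $1/(4R)$ in $[0,3]$;

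(c) a starting approximant with $\theta_0=1$;

such that, for every $k\le R^{\,n/16-4}$, the program (6) has a unique solution and $\theta_k\ge1-R^{-2}$.

For $R=\lceil c_0n^2\rceil$, this gives $n^{\Omega(n)}$ iterations with points and values of $O(\log n)$ bits.

The set $T$ will consist of $n$ close pairs, called *sites*. At each iteration, the site with the largest scaled denominator determines what happens at all the others, and thereby selects its successor. We first describe this cycle combinatorially.

Number the sites $j=1,\dots,n$ from left to right, and put $\sigma_j=(-1)^{n-j}$. Site $j$ faces right if $\sigma_j=1$ and left otherwise. It *faces* site $i$ if $\sigma_j(i-j)>0$.

Let $r=\lfloor(n-1)/16\rfloor$. Table 1 defines $4r$ *main* sites and assigns integers $\alpha_j,g_j$ to all sites. A main site with position $\nu$ is site number $n-8r+4+4\nu$ if it faces right, and the next site if it faces left. The remaining sites are *spare*.

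**Table 1.** The sites; $l=1,\dots,r$.

| Site | Position | Faces | $\alpha$ | $g$ | $\alpha+g$ |
|---|---|---|---|---|---|
| $A_l$ | $-2l$ | right | $25r+2l$ | $r+1-l$ | $26r+l+1$ |
| $B_l$, $l<r$ | $-2l-3$ | right | $17r+3l$ | $8r-l-1$ | $25r+2l-1$ |
| $B_r$ | $0$ | left | $20r$ | $7r-1$ | $27r-1$ |
| $C_l$ | $2l-1$ | right | $24r-l$ | $r+l$ | $25r$ |
| $D_l$, $l<r$ | $2l$ | left | $l$ | $20r+l$ | $20r+2l$ |
| $D_r$ | $-3$ | right | $r$ | $21r$ | $22r$ |
| spare | | | $0$ | $30r$ | $30r$ |

The main sites are ordered cyclically as

$$A_1,B_1,\dots,A_r,B_r,\ C_1,D_1,\dots,C_r,D_r. \tag{12}$$

Relative to a main site $i$, each site $j\ne i$ has a state:

- if $j$ faces $i$, it is *high* when $\alpha_i>\alpha_j+g_j$ and *dormant* when $\alpha_i<\alpha_j+g_j$;
- if $j$ does not face $i$, it is *high* when $\alpha_j>\alpha_i$ and *low* when $\alpha_j<\alpha_i$.

No ties occur. The values $\alpha_i$ of the main sites are positive and distinct. A sum $\alpha_j+g_j$ can equal one of them only for $j=A_l$, and $A_l$ faces only sites with smaller $\alpha$.

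**Lemma 4.1.** Let $i$ be a main site, and let $i'$ be its successor in (12). Then:

(a) $i'$ is high for $i$, and every other site which is high for $i$ is a main site with a larger value of $g$;

(b) no site is high for both $i$ and $i'$;

(c) some site is high or low for $i$, and dormant for each of the $2r-1$ predecessors of $i$.

**Proof.** Comparison of the entries of Table 1 gives the following lists.

| $i$ | Sites which are high for $i$ |
|---|---|
| $A_l$ | $B_l$; $D_1,\dots,D_{r-1}$; also $B_{l-1}$ if $l>1$, and $D_r$ if $l=1$ |
| $B_l$, $l<r$ | $A_1,\dots,A_{l+1}$; $C_1,\dots,C_r$ |
| $B_r$ | $C_1,\dots,C_r$ |
| $C_l$ | $D_l,\dots,D_r$ |
| $D_l$, $l<r$ | $C_{l+1},\dots,C_r$; $B_r$ |
| $D_r$ | $A_1$; $C_1,\dots,C_r$ |

Parts (a) and (b) follow.

For (c), suppose first that $i$ has a negative position, and take $j=i'$. If $j$ is $A_l$ or $B_l$ with $j\ne B_r$, it faces all the sites of (12) from $B_r$ up to the predecessor of $i$. There are at least $2r$ of these. If $j=B_r$, it faces the $2r-1$ sites $D_r,A_1,\dots,B_{r-1}$. In each case, these sites have $\alpha<\alpha_j+g_j$.

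The other main sites are visited in the order of their positions $0,1,\dots,2r-1$, after $2r$ sites with negative positions. If $i$ has position $\nu\ge0$, take the spare site $j=n-8r+3+4\nu$. It faces left, and it lies to the left of $i$ and to the right of these predecessors. Thus, it is low for $i$ and dormant for them. $\square$

We now define the approximation problem. Put

$$\zeta=R^{-8},\qquad t_j=j/R,\qquad s_j=t_j+\sigma_j\zeta,\qquad T=\{t_j,s_j:1\le j\le n\},$$

$$\varphi(s_j)=a_j=\tfrac14+\alpha_j/R,\qquad\varphi(t_j)=b_j=a_j+2+g_j/R .$$

With $\omega(t)=\prod_j(t-t_j)$, every pair of type $(n-1,n)$ has a unique barycentric representation

$$Q=\omega(t)\Big(y+\sum_j\frac{\zeta\sigma_jx_j}{t-t_j}\Big),\qquad P=\omega(t)\sum_j\frac{\zeta\sigma_j\pi_j}{t-t_j}.$$

Note that $\sigma_j\omega'(t_j)>0$ and $\omega(s_j)>0$. Up to a positive factor, the pair $(Q,P)$ equals $(x_j,\pi_j)$ at $t_j$, and it equals

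$$(y+x_j+(\Gamma x)_j,\ \ \pi_j+(\Gamma\pi)_j)$$

at $s_j$. Here, $\Gamma_{ii}=0$ and $\Gamma_{ij}=\zeta\sigma_j/(s_i-t_j)$. For $j\ne i$, the entry $\Gamma_{ij}$ is positive exactly when $j$ faces $i$, and

$$\zeta\le|\Gamma_{ij}|\le2\zeta R,\qquad\|\Gamma\|_\infty\le\zeta R^2 .$$

In the rest of this section, all constants in $O(\cdot)$ are absolute, and $c_0$ is chosen large relative to them.

**Lemma 4.2.** Let $i$ be a main site. Suppose that $Q_k$ has coordinates $y=1$ and $x=w>0$, that $1-R^{-2}\le\theta_k\le1$, and that

$$\frac R{2n}\le w_i\le2R,\qquad w_j\le\Big(1-\frac1{4n}\Big)w_i\ \ (j\ne i),\qquad w_j\le1\ \ (j\text{ high for }i). \tag{13}$$

Then, (6) has a unique solution. It has $y=1$ and $0<\delta\le\theta_k\rho$, where $\rho=2n/R$. Moreover:

(a) $x_j=(1+O(n/R))\,5R/(4g_j)$ at the high sites, and $x_j\le1$ at all the other sites;

(b) $x_j\le\rho w_j$ at the dormant sites;

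(c) $d_k\le2\rho w_j$ for every high or low site $j$.

**Proof.** Write $\theta=\theta_k$ and

$$G_j=b_j-a_j-2\theta=(1+O(1/R))\,g_j/R\ge1/R .$$

Three of the four inequalities at site $j$ have the slacks

$$e_j^-=\pi_j-(b_j-\theta)x_j-\delta w_j,$$

$$e_j^+=(b_j+\theta)x_j-\pi_j-\delta w_j,$$

$$u_j=(a_j+\theta)(y+x_j+(\Gamma x)_j)-\pi_j-(\Gamma\pi)_j-\delta(1+w_j+(\Gamma w)_j).$$

We select two slacks at each site, as in Table 2. When the terms containing $\Gamma$ are omitted, each listed direction in the $(x_j,\pi_j)$ plane increases one selected slack and leaves the other unchanged.

**Table 2.** Selected slacks and directions.

| Site $j$ | Selected | Directions $(\xi,\psi)$ | Values of $(a_i+\theta)\xi-\psi$ |
|---|---|---|---|
| dormant, or $j=i$ | $e_j^-,e_j^+$ | $(1,b_j-\theta)$, $(1,b_j+\theta)$ | $a_i+2\theta-b_j$, $\ a_i-b_j$ |
| low | $e_j^+,u_j$ | $-(1,b_j+\theta)$, $(1,a_j+\theta)$ | $b_j-a_i$, $\ a_i-a_j$ |
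| high | $e_j^-,u_j$ | $-(1,b_j-\theta)$, $-(1,a_j+\theta)$ | $b_j-2\theta-a_i$, $\ a_j-a_i$ |

The matrix of the selected slacks with respect to $(x,\pi)$ is the sum of a block diagonal matrix, whose inverse has norm $O(R)$, and a perturbation of norm $O(\zeta R^2)$. Hence, it has an inverse of norm $O(R)$. The selected slacks, together with $y$ and $\delta$, are therefore coordinates for the program (6). The exact coordinate directions differ from those of Table 2 by $O(\zeta R^3)$.

*Optimality.* We express $u_i$ in these coordinates. The slacks $e_i^\pm$ do not involve $\Gamma$, so a coordinate direction belonging to a site $j\ne i$ leaves $(x_i,\pi_i)$ unchanged. Along this direction, $u_i$ changes at the rate

$$\Gamma_{ij}[(a_i+\theta)\xi-\psi]+O(\zeta^2R^5).$$

We have

$$a_i+2\theta-b_j=(\alpha_i-\alpha_j-g_j)/R+O(R^{-2}).$$

By Table 2 and the definition of the states, the bracket has the sign opposite to that of $\Gamma_{ij}$, and its absolute value is at least $1/(2R)$. Since $\zeta^2R^5=\zeta R^{-3}$, the rate is negative.

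For $j=i$, the two rates are $-G_i+O(R^{-5})$ and $a_i-b_i+O(R^{-5})$, which are also negative. The coefficients of $y$ and $\delta$ are, respectively,

$$a_i+\theta+O(R^{-5})>0,\qquad-1-(b_i-a_i)w_i/\theta+O(R^{-4})<0. \tag{14}$$

Every feasible point has $y\le1$ and $u_i\ge0$. It follows that the point at which $y=1$, $u_i=0$, and all selected slacks vanish is the unique optimum, provided that it is feasible.

*Feasibility.* At this point, (13) and (14) give

$$\delta w_i=5/8+O(n/R).$$

In particular, $0<\delta\le\theta\rho$. Also, $(x,\pi)=O(R)$, so every term containing $\Gamma$ is $O(R^{-5})$. Direct expansion gives

$$2\theta u_j+(b_j-a_j)e_j^-+G_je_j^+=2\theta(a_j+\theta-\delta)-2(b_j-a_j)\delta w_j+O(R^{-5}).$$

For $j\ne i$, the right-hand side is at least $5/(8n)-O(n/R)>0$, by (13). Hence, the unselected slack at $j$ is positive, and $x_j>0$ for all $j$. The slack of the fourth inequality at any site is

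$$e_j^-+(b_j-a_j)x_j+\theta-a_j-\delta+O(R^{-5})>0 .$$

Finally, $\sum_jt_j\le1/4$, so the nonleading coefficients of $Q$ have absolute value at most $1/4+O(\zeta R^2)$. The point is feasible.

*The new coordinates.* At a high site,

$$G_jx_j=a_j+\theta-\delta-2\delta w_j+O(R^{-5}),$$

where $w_j\le1$. At $i$ and at a low site,

$$(b_j-a_j)x_j=a_j+\theta-\delta+O(R^{-5}),$$

so that $x_j=5/8+O(n/R)$. At a dormant site, $x_j=\delta w_j/\theta$. This proves (a) and (b). At a high or low site, the constraint at $t_j$ is active and $x_j\ge1/2$. Thus, (c) follows from Proposition 2.1(d). $\square$

**Proof of Theorem 4.2.** The equations $P=\varphi Q$ are

$$\pi_j=b_jx_j,\qquad(b_j-a_j)x_j+(\Gamma\pi)_j-a_j(\Gamma x)_j=a_jy .$$

They have a unique solution for each $y$, and $x_j=1/8+O(n/R)$ when $y=1$. Hence, the data are exact.

Let $i_0,i_1,\dots$ be the periodic sequence (12). Define the start by $y=1$ and

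$$x_j=R/r,\quad\pi_j=(b_j-1)x_j\quad\text{for }j=i_0,$$

$$x_j=R^{-3},\quad\pi_j=b_jx_j\quad\text{otherwise}.$$

For $j=i_0$, the error at $t_j$ is $1$, and the error at $s_j$ is

$$1+r/R-(b_j-1)\,r/(R+r)+O(R^{-5})<1 .$$

At the other sites, the errors are $0$ and $a_j+O(R^{-3})$. Thus, $\theta_0=1$, and (13) holds with $i=i_0$.

Suppose that Lemma 4.2 applies at iteration $k$ with $i=i_k$. The values of $g$ at the main sites are integers between $1$ and $21r<2n$. By Lemma 4.1(a) and Lemma 4.2(a), the first two conditions in (13) hold at iteration $k+1$ with $i=i_{k+1}$. By Lemma 4.1(b), so does the third. Therefore, the algorithm follows the cycle as long as $\theta_k\ge1-R^{-2}$.

The site $j$ supplied by Lemma 4.1(c) for $i_k$ has been dormant during the preceding $\min\{k,2r-1\}$ iterations. By Lemma 4.2(a) and (b), we have $w_j\le R^{-3}\rho^k$ if $k<2r-1$, and $w_j\le\rho^{2r-2}$ otherwise. Since $\rho\le R^{-1/2}$, Lemma 4.2(c) gives, by induction on $k\le R^{r-3}$,

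$$1-\theta_k\le4\rho R^{-3}+2k\rho^{2r-1}\le4R^{-7/2}+2R^{-5/2}\le R^{-2}.$$

The conclusion follows from $r-3\ge n/16-4$. $\square$

## 5. Level Function Method with Memory

In each of the preceding examples, progress is blocked by a denominator which returns to a size that it has had before. This suggests retaining earlier information, as the level function method of Ref. 1 does. It suffices to retain the weights, so the size of the subproblem is unchanged. The distinction between two kinds of iterations below is modeled on the serious and null steps of bundle methods.

**Algorithm 5.1.** Level Function Method with Memory.

Step 1. Choose $x^0\in X_+$, and put $w_i^0=q_i(x^0)$ and $k=0$.

Step 2. Solve (1). If $\delta_k=0$, return $x^k$.

Step 3. Call the iteration *long* if $d_k\ge\delta_k/2$ and *short* otherwise. Put

$$w_i^{k+1}=\begin{cases}\max\{q_i(x^{k+1}),\,w_i^k/2\},&\text{after a long iteration},\\ \max\{q_i(x^{k+1}),\,w_i^k\},&\text{after a short iteration}.\end{cases}$$

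Increase $k$ by one and return to Step 2.

**Theorem 5.1.** Assume Property (S). If Algorithm 5.1 has $\theta_N>\bar\theta+\epsilon$, then

$$N\le4m(m+1)\Lambda^2 .$$

Moreover, if each sequence $\{q_i(x^k)\}$ has a positive limit, then $w_i^k=q_i(x^k)$ for all $i$ and all sufficiently large $k$.

**Proof.** By Lemma 2.1, there are at most $4m\Lambda\log K$ regular long iterations.

To count the irregular ones, let $V_i^k=\max\{w_i^k,U_i(\theta_k)\}\in[1/\kappa,1]$. Since $q_i(x^{k+1})\le U_i(\theta_{k+1})$, this quantity is nonincreasing in $k$. At an irregular long iteration, some $i$ has $w_i^k>2U_i(\theta_{k+1})$, and then $V_i^{k+1}\le V_i^k/2$. Hence, the number of long iterations is at most

$$N_1=4m\Lambda\log K+m\log_2\kappa .$$

The product of the weights is initially at least $K^{-m}$, and it never exceeds one. A long iteration divides it by at most $2^m$. By Proposition 2.1(c), a short iteration at least doubles it. Therefore,

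$$N\le(m+1)N_1+m\log_2K\le4m(m+1)\Lambda^2 .$$

Under the last assumption, $1/2\le q_i(x^{k+1})/q_i(x^k)\le2$ for all large $k$. Since $w_i^k\ge q_i(x^k)$, Proposition 2.1(c) shows that these iterations are long. Each weight is then halved until it equals the current denominator, and this equality persists. $\square$

Algorithm 5.1 requires no knowledge of $\kappa$ or $\epsilon$. When its iterates converge to a point of $X_+$, the local convergence results of Refs. 5 and 10 apply to it under their own hypotheses. To reach any fixed accuracy, it needs $O(m^2)$ iterations for the instance of Corollary 3.1 and $O(\log^2R)$ iterations for the instance of Theorem 4.1.
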